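# The Approximability of Generalised Integer Programming with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the problem MAX AW SOL(Θ), a linear function with coefficients of either sign is maximised subject to constraints from Θ, a fixed finite set of relations over a finite set of natural numbers. We classify its approximability for every such Θ. The problem is in **PO**, or **APX**-complete, or **poly-APX**-complete, or it is **NP**-hard to decide whether a solution of positive value exists. The cases are separated by decidable algebraic conditions. This answers the arbitrary-weight part of a question of Jonsson and Nordh. We also prove a polyhedral dichotomy for languages whose relations all contain the zero tuple. Either a fixed level of the Sherali–Adams relaxation always describes the cone generated by the solutions, or some of these cones need linear programs of size $2^{n^{\Omega(1)}}$.

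## 1 Introduction

An integer program with bounded variables asks for the maximum of $c^Tx$ over those $x\in D^n$ that satisfy a list of constraints, where $D$ is a finite set of natural numbers. If the constraints are drawn from a fixed finite set $\Theta$ of relations, we obtain a family of problems whose difficulty depends on $\Theta$. The problem is called MAX SOL(Θ) when $c$ must be non-negative, and MAX AW SOL(Θ) when $c$ is arbitrary. The second version is needed whenever income is to be set against expense.

For non-negative weights and $D=\{0,1\}$, the approximability was classified by Khanna et al. [12]. Jonsson, Kuivinen and Nordh [10] extended this to several families of languages over larger domains. For arbitrary weights, Jonsson [8] determined the polynomial-time solvable Boolean cases, and Jonsson and Krokhin [9] proved an exact-solvability dichotomy for the related problem MAX AW CSP. Jonsson and Nordh [11] showed that MAX AW SOL is in **PO** or **APX**-hard for clausal relations of regular signed logic. They asked for a finer analysis in the style of [12], and for a treatment of arbitrary finite-domain languages. Thapper and Živný [15] have since settled exact solvability for all valued languages that express an injective unary function. This covers MAX AW SOL, but leaves open how well the **NP**-hard cases can be approximated.

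With weights of both signs, an approximation algorithm must in particular decide whether the optimum is positive. This can be hard even when the zero assignment is feasible, and it can be easy even when optimisation is hard. The answer depends on the *cone* generated by the solutions, whereas exact optimisation depends on their convex hull. Our main task is to understand this cone.

We prove the following for every finite $D\subset\mathbb N$ and every finite $\Theta$.

- MAX AW SOL(Θ) is in **PO**, or **APX**-complete, or **poly-APX**-complete, or it is **NP**-hard to decide whether a solution of positive measure exists (Theorem 18). The case that applies can be computed from $\Theta$.
- Suppose that all relations contain the zero tuple. Then either the cone of solutions is always a projection of a fixed level of the Sherali–Adams relaxation, or some of these cones have no linear description of polynomial size (Theorem 14). This needs no complexity assumption.

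The first result is proved for a wider class of problems. The objective may contain non-linear local terms of either sign, provided that variables can be charged linear prices.

We work with *conic polymorphisms*, a variant of fractional polymorphisms [6, 15] whose total weight is unrestricted. The role of the core is taken over by a finite family of *cells*. As in [15], we apply the bounded width theorem [3, 4] to the support of an optimal solution of a linear program. In our setting that support may be satisfied by the zero assignment for trivial reasons, and the difficulty is to extract a *non-zero* solution. We show that each tractable cell carries a join or a difference operation, and that either one suffices. Joins also turn out to mark the border of constant-factor approximability.

Section 2 defines the problems and Section 3 develops the tools. Section 4 deals with positive solutions and cones, and Section 5 with approximability. Section 6 lists open questions.

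## 2 Integer programming with prices

Fix a finite set $D\subset\mathbb N$ with at least two elements, and let $d=\max D$. A *profit function* is a map $\varphi:D^r\to\mathbb Q\cup\{-\infty\}$ for which the set $\operatorname{dom}\varphi$ of tuples with finite value is non-empty. A non-empty relation is identified with the function that is $0$ on it and $-\infty$ elsewhere. (Empty relations do not affect our questions.) A *language* is a finite set $\Gamma$ of profit functions that contains the *price function* $x\mapsto -x$.

**Definition 1.** MAX NET(Γ) is the following optimisation problem.

**Instance:** A set $V$ of variables and a list of terms $w_j\varphi_j(s_j)$, where $w_j\in\mathbb Q_{\ge0}$, $\varphi_j\in\Gamma$, and $s_j$ is a tuple of variables.

**Solution:** A map $f:V\to D$ with $f(s_j)\in\operatorname{dom}\varphi_j$ for every $j$, including those with $w_j=0$.

**Measure:** $m(f)=\sum_j w_j\varphi_j(f(s_j))$.

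Up to scaling of the weights, MAX AW SOL(Θ) is MAX NET$(\Theta\cup\{x,-x\})$. A solution is *positive* if its measure is positive. We write $\|f\|=\sum_v f(v)$.

**Example 2.** All four kinds of behaviour occur for MAX AW SOL.

1. The relation $x\le y$ on $\{0,1\}$ gives the maximum closure problem, which is in **PO**.
2. The relation $x\le1\vee y\le1$ on $\{0,1,2\}$ gives an **APX**-hard problem [11]. Assigning $1$ to the variables of positive weight and $0$ to the others is a 2-approximation.
3. The relation $x=0\vee y=0$ on $\{0,1\}$ gives weighted INDEPENDENT SET.
4. With the first and third relations together, we can add a variable $z$ with $x_v\le z$ for all vertices $v$. Then $\sum_v x_v-kz$ can be made positive precisely when there is an independent set with more than $k$ vertices.

A language is *0-valid* if $0\in D$ and $\varphi(0,\dots,0)\ge0$ for all its functions. It is *homogeneous* if all these values equal $0$. For 0-valid $\Gamma$, let $\Gamma^0$ be the homogeneous language obtained by replacing each $\varphi$ with $\varphi(0,\dots,0)>0$ by the relation $\operatorname{dom}\varphi$. For any $\Gamma$, let $\Gamma^\pm$ be $\Gamma$ together with the constant unary functions $1$ and $-1$.

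## 3 Methods

### 3.1 Approximability and reductions

An algorithm has ratio $r$ if it returns a solution of measure at least $\mathrm{OPT}/r$ whenever $\mathrm{OPT}>0$. For the classes **APX** and **poly-APX**, negative measures are counted as $0$.

We prove **APX**-hardness by an $L$-reduction [2] from INDEPENDENT SET on cubic graphs, which is **APX**-complete [1]. Completeness in **poly-APX** refers to $A$-reductions, which turn $r$-approximate solutions into $O(r)$-approximate ones. INDEPENDENT SET is complete in this sense; see [12].

### 3.2 Local consistency

An *$\ell$-system* on $V$ over a set $B$ is a family of non-empty sets $R_S\subseteq B^S$, one for each $S\subseteq V$ with $|S|\le\ell$, such that $R_{S'}$ is the projection of $R_S$ whenever $S'\subseteq S$. A *solution of the system* is a map $f$ with $f|_S\in R_S$ for all $S$.

A CSP instance *has* an $\ell$-system if there is one in which the members of each $R_S$ satisfy all constraints within $S$. A set of relations has *width $\ell$* if every instance over it that has an $\ell$-system is satisfiable.

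An operation $w$ is *idempotent* if $w(x,\dots,x)=x$. It is a *WNU* if it is idempotent and $w(y,x,\dots,x)=w(x,y,\dots,x)=\dots=w(x,\dots,x,y)$.

**Theorem 3** ([3, 4]; see [15, Theorems 2.16 and 2.17]). *Let $\ell\ge3$. Let $\Theta$ be a set of relations of arity at most $\ell$ on a finite set, containing all unary singletons. Then $\Theta$ has width $\ell$ if*

*(a) it is invariant under WNUs of all arities at least 3, or*

*(b) it has width $k$ for some $k\ge\ell$.*

In either case, solutions can be found in polynomial time by propagation, fixing one variable at a time.

**Theorem 4** ([16, Lemmas 4.5 and 4.10–4.12]). *Suppose that a clone of idempotent operations on a finite set $B$ lacks a WNU of some arity at least 3. Then there is a map $\pi$ from a set $A\subseteq B$ onto a non-trivial abelian group such that the clone preserves*
$$\{x\in A^4\mid \pi(x_1)+\pi(x_2)=\pi(x_3)+\pi(x_4)\}.$$

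### 3.3 Algebraic framework

Call $\Gamma$ *standard* if it is homogeneous or $\Gamma=\Gamma^\pm$. Throughout this subsection $\Gamma$ is standard. A *polymorphism* is an operation on $D$ that, applied coordinatewise, preserves $\operatorname{dom}\varphi$ for every $\varphi\in\Gamma$.

**Definition 5.** A $k$-ary *conic polymorphism* assigns rational weights $\lambda(g)\ge0$ to the $k$-ary polymorphisms so that
$$\sum_g\lambda(g)\,\varphi(g(t_1,\dots,t_k))\ \ge\ \varphi(t_1)+\dots+\varphi(t_k) \tag{1}$$
for all $\varphi\in\Gamma$ and $t_1,\dots,t_k\in\operatorname{dom}\varphi$. Let $\mathcal C$ be the set of operations that have positive weight in some conic polymorphism.

An *extended* instance may also use constraints from a fixed finite set of $\mathcal C$-invariant relations. Summing (1) over the terms gives, for solutions $f_1,\dots,f_k$ of an extended instance,
$$\sum_g\lambda(g)\,m(g(f_1,\dots,f_k))\ \ge\ m(f_1)+\dots+m(f_k). \tag{2}$$

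An instance without positive solutions is *non-positive*, and its solutions of measure $0$ are *tight*. The next lemma is a conic version of [15, Lemmas 2.8 and 2.9].

**Lemma 6.**

*(a) The tight solutions of a non-positive extended instance are closed under $\mathcal C$.*

*(b) $\mathcal C$ is a clone. If $\Gamma$ is homogeneous, then $\mathcal C$ contains the constant $0$, and $g(0,\dots,0)=0$ for all $g\in\mathcal C$.*

*(c) Every non-empty $\mathcal C$-invariant relation $R$ has a gadget: a non-positive instance over $\Gamma$ in whose tight solutions a certain tuple of variables takes exactly the values in $R$.*

*Proof.* Part (a) follows from (2).

Let $I_k$ have variable set $D^k$ and one term for each choice of $\varphi,t_1,\dots,t_k$ in (1). The scope is chosen so that $g:D^k\to D$ gives this term the value $\varphi(g(t_1,\dots,t_k))$. The solutions of $I_k$ are then the $k$-ary polymorphisms. Let $\mathrm{ev}(g)$ be the vector of term values, and let $K_k$ be the cone generated by these vectors and the negative unit vectors.

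Each face of $K_k$ is cut out by a valid rational inequality $w\cdot y\le0$, and necessarily $w\ge0$. With weights $w$, the instance $I_k$ is non-positive, and $g$ is tight exactly when $\mathrm{ev}(g)$ lies in the face.

Let $p$ be the sum of the vectors $\mathrm{ev}$ of the $k$ projections. By definition, $g\in\mathcal C$ if and only if $p-\varepsilon\,\mathrm{ev}(g)\in K_k$ for some $\varepsilon>0$. Equivalently, $\mathrm{ev}(g)$ lies in the smallest face containing $p$. Hence, for suitable weights, the $k$-ary members of $\mathcal C$ are the tight solutions of $I_k$. They include the projections, so $\mathcal C$ is a clone by (a). In the homogeneous case $\mathrm{ev}(0)=0$ lies in every face, and (1) for the price function gives $g(0,\dots,0)=0$.

Finally, if $R=\{r_1,\dots,r_k\}$ is invariant, then $R=\{g(r_1,\dots,r_k)\mid g\in\mathcal C\text{ is $k$-ary}\}$. This gives (c). □

Extended instances can be translated into instances over $\Gamma$ in polynomial time. Replace each additional constraint by a gadget, identifying variables if the tuple of the gadget has repetitions. Scale the gadgets so that one non-tight gadget outweighs all original terms. Every old solution then extends with the same measure, and every positive new solution restricts to an old one with the same measure. We use this translation without further comment.

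A unary $u\in\mathcal C$ *scales* a set $B\subseteq D$ *by the factor* $t\ge0$ if $\varphi(u(x))=t\varphi(x)$ for all $\varphi\in\Gamma$ and all tuples $x\in\operatorname{dom}\varphi$ over $B$. In particular, $u(b)=tb$ for $b\in B$. If $\Gamma=\Gamma^\pm$, then $t=1$.

**Definition 7.** A *pre-cell* is a set $B=e(D)$, where $e\in\mathcal C$ is unary and $e\circ e=e$, such that every unary member of $\mathcal C$ scales $B$ and some $\varphi\in\Gamma$ is positive on a tuple over $B$. For pre-cells, write $B\to B'$ if some unary member of $\mathcal C$ maps $B$ into $B'$ with a positive factor. A pre-cell $B$ is a *cell* if $B\to B'$ always implies $B'\to B$.

The relation $\to$ is a preorder on a finite set, so every pre-cell has an arrow to a cell.

**Lemma 8.** *There is a unary conic polymorphism all of whose operations of positive weight map $D$ into cells.*

*Proof.* We first show that $K_1$ is pointed. Suppose that a non-negative combination of its generators vanishes. If $\Gamma$ is homogeneous, the price coordinates show that every $u$ involved is the constant $0$, so that $\mathrm{ev}(u)=0$. If $\Gamma=\Gamma^\pm$, the coordinates of the function $-1$ show that no $u$ is involved. In both cases no unit vector can be involved either.

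Let $\mathcal E$ consist of those unary $u\in\mathcal C$ for which $\mathrm{ev}(v\circ u)$ is a non-negative multiple of $\mathrm{ev}(u)$ for every unary $v\in\mathcal C$. If $u\in\mathcal E$ and $v\in\mathcal C$ is unary, then $v\circ u\in\mathcal E$. (When $\mathrm{ev}(v\circ u)=0$, use Lemma 6(b).)

Write $\mathrm{ev}(\mathrm{id})$ as a sum of vectors on extreme rays of its smallest face. If $\mathrm{ev}(u)$ spans such a ray, then $u\in\mathcal C$, and Lemma 6(a), applied to the ray as a face, shows that $u\in\mathcal E$. Dropping the unit vectors gives a conic polymorphism supported on $\mathcal E$.

Composing it with itself $n>|D|^{|D|}$ times gives a conic polymorphism supported on products $u_n\circ\dots\circ u_1$ of members of $\mathcal E$. In each product, two initial segments are equal. Thus $p=h\circ p$, where $p=u_i\circ\dots\circ u_1$ and $h=u_j\circ\dots\circ u_{i+1}$ for some $i<j$. Some power $e$ of $h$ satisfies $e\circ e=e$. Then $p$ maps into $B=e(D)$. Since $e\in\mathcal E$, every unary member of $\mathcal C$ scales $B$.

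The product is $q\circ p$, where $q$ scales $B$ by some $t$. Move its weight, multiplied by $t$, to $p$. If no function is positive on $B$, discard this weight. Otherwise $B$ is a pre-cell, and some $q'$ maps it into a cell with a factor $t'>0$. In that case move the weight, divided by $t'$, to $q'\circ p$. None of these steps decreases the left side of (1). □

Fix a cell $B=e(D)$. Let $\mathcal C_B$ be the clone of restrictions to $B$ of those members of $\mathcal C$ that preserve $B$. It contains the restriction of $e\circ g$ for each $g\in\mathcal C$. A unary member of $\mathcal C_B$ scales the finite set $B$ into itself, so it is the identity or, in the homogeneous case, possibly the constant $0$.

Let $\langle R\rangle$ be the smallest $\mathcal C$-invariant relation containing $R$, and let $\mathbf b$ be a list of the elements of $B$. A *root* is a tuple $\mathbf z$ of variables constrained to lie in $\langle\{\mathbf b\}\rangle$. Its value is $u(\mathbf b)$ for some unary $u\in\mathcal C$, and we write $|\mathbf z|$ for the factor of $u$ on $B$.

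The quantity $|\mathbf z|$ is available as a term. Indeed, choose a tuple $x$ over $B$ with $\varphi(x)>0$, and apply $\varphi$ to the corresponding variables of $\mathbf z$ with weight $1/\varphi(x)$. In the homogeneous case $-|\mathbf z|$ is available too, as a price on a non-zero coordinate.

**Lemma 9.** *Suppose that, in every positive solution of an extended instance, some root for $B$ has a positive factor. If $f$ is a positive solution, then there is a unary $q\in\mathcal C$ such that $q\circ f$ is a positive solution with values in $B$. In $q\circ f$, each root of positive factor has the value $\mathbf b$.*

*Proof.* By Lemma 8 and (2), some $u\circ f$ is positive and has values in a cell $B'$. A root of positive factor in $u\circ f$ shows that $B\to B'$. Hence some $u'$ maps $B'$ into $B$ with a positive factor, and we take $q=u'\circ u$. The last statement follows from the description of the unary members of $\mathcal C_B$. □

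We also use the following fact. If $R\subseteq B^r$ is invariant under the idempotent members of $\mathcal C_B$, then
$$x\in B^r\text{ and }(\mathbf b,x)\in\langle\{\mathbf b\}\times R\rangle\ \Longrightarrow\ x\in R. \tag{3}$$
Indeed, if $g\in\mathcal C$ produces $(\mathbf b,x)$ from the generators, then so does $e\circ g$, which is idempotent on $B$.

**Definition 10.** A cell $B$ is *good* if $\mathcal C_B$ contains a ternary WNU, and *bad* otherwise. In the homogeneous case, a *join* $\sqcup$ and a *difference* $\ominus$ are binary members of $\mathcal C_B$ that satisfy, respectively,
$$x\sqcup0=0\sqcup x=x\sqcup x=x,\qquad\quad x\ominus0=x,\quad 0\ominus x=x\ominus x=0 .$$

The next lemma plays the injective price function against linear equations. It has a counterpart for exact optimisation in [15].

**Lemma 11.** *If $B$ is good, then $\mathcal C_B$ contains WNUs of all arities at least 3. If $B$ is bad, then there are $a_0<a_1$ in $B$ such that the idempotent members of $\mathcal C_B$ preserve*
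$$T=\{(a_1,a_0,a_0),(a_0,a_1,a_0),(a_0,a_0,a_1)\},$$
*and every $(\mathbf z,x)\in\widehat T:=\langle\{\mathbf b\}\times T\rangle$ satisfies $x_1+x_2+x_3=(2a_0+a_1)|\mathbf z|$.*

*Proof.* Suppose that a WNU of some arity is missing, and apply Theorem 4 to the idempotent members of $\mathcal C_B$. Let $a_0=\min A$, and let $a_1$ be the least element with $\pi(a_1)\ne\pi(a_0)$. The relation
$$Q=\{x\in A^3\mid\pi(x_1)+\pi(x_2)+\pi(x_3)=2\pi(a_0)+\pi(a_1)\}$$
is invariant under these operations, since it is defined by
$$\exists y:\ \pi(x_1)+\pi(x_2)=\pi(a_0)+\pi(y)\ \wedge\ \pi(y)+\pi(x_3)=\pi(a_0)+\pi(a_1).$$
Every tuple in $Q$ has an entry whose image differs from $\pi(a_0)$. Its sum is therefore at least $2a_0+a_1$, with equality exactly on $T$.

Consider the constraint $(\mathbf z,x)\in\langle\{\mathbf b\}\times Q\rangle$ with the measure $(2a_0+a_1)|\mathbf z|-x_1-x_2-x_3$. By Lemma 9 and (3), this instance is non-positive, and its tight solutions over $B$ with $\mathbf z=\mathbf b$ form the set $\{\mathbf b\}\times T$. Lemma 6(a) gives both assertions about $T$. A ternary WNU would map the three tuples of $T$ to a constant tuple, so $B$ is bad. □

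**Lemma 12.** *Let $B$ be a good cell of a homogeneous language. Then $B$ has a join or a difference. It has a join whenever some $g\in\mathcal C_B$ satisfies $g(x,0)=g(0,x)=x$.*

*Proof.* For $k$-ary $g\in\mathcal C_B$ and $\epsilon\in\{0,1\}^k$, the map $x\mapsto g(\epsilon_1x,\dots,\epsilon_kx)$ is multiplication by some $\bar g(\epsilon)\in\{0,1\}$. The functions $\bar g$ form a Boolean clone $\mathcal M$ containing the constant $0$.

Call $g$ a *merge* if $g(x,0)=g(0,x)=x$. Then $\bar g$ is disjunction, in which case $g$ is a join, or addition modulo 2. In the latter case take a 4-ary WNU $w$, and write $\bar w$ as a multilinear polynomial modulo 2. It has no constant term. It is not linear, since its four coefficients would be equal and $\bar w(1,1,1,1)$ would be $0$.

Choose an inclusion-minimal monomial among those of degree at least 2. Substitute $x$ for one of its variables, $y$ for the others, and $0$ for the variables outside it. The result is $xy+\alpha x+\beta y$. Using addition we obtain $xy+x+y\in\mathcal M$, so there is a join.

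Now suppose that there is neither a merge nor a difference. Then no member of $\mathcal M$ equals $1$ on two vectors with disjoint supports. Every member is also monotone. Otherwise substitution gives $h$ with $h(x,0)=x$ and $h(x,x)=0$, and such an $h$ is a merge or a difference.

Constrain four roots $(\mathbf z_0,\mathbf z_1,\mathbf z_2,\mathbf z_3)$ by
$$\langle\{(\mathbf b,\mathbf b,\mathbf 0,\mathbf 0),(\mathbf b,\mathbf 0,\mathbf b,\mathbf 0),(\mathbf b,\mathbf 0,\mathbf 0,\mathbf b)\}\rangle,$$
and use the measure $|\mathbf z_1|+|\mathbf z_2|+|\mathbf z_3|-|\mathbf z_0|$. A solution over $B$ has measure
$$\bar g(1,0,0)+\bar g(0,1,0)+\bar g(0,0,1)-\bar g(1,1,1)\le0$$
for some $g\in\mathcal C_B$. By Lemma 9 the instance is non-positive. The three generators are tight, but a ternary WNU maps them to a solution of measure $-1$ or $2$. This contradicts Lemma 6(a). □

A join may send two non-zero elements to $0$, but this can be repaired. Let $x*y$ be the result of applying the map $y\mapsto x\sqcup y$ exactly $|B|!$ times. Then $*$ is a join and $x*(x*y)=x*y$. If $x*y=0$, then $x=x*0=x*(x*y)=0$, and so $y=0*y=0$. Hence
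$$x*y=0\iff x=y=0. \tag{4}$$

## 4 Positive solutions and the solution cone

Let $\ell$ be the maximum of 3 and the arities in $\Gamma$. For an instance $I$, let $P(I)$ be the cone of all families $\mu$ of functions $\mu_S:D^S\to\mathbb R_{\ge0}$, for $S\subseteq V$ with $|S|\le\ell$, such that

- $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subseteq S$, and
- $\mu_S$ vanishes on assignments that are infeasible for some term within $S$.

This is a level of the Sherali–Adams relaxation [14], without the condition that the *mass* $\mu_\emptyset$ equals 1. Each solution $f$ gives a member $\delta_f$ of mass 1, and $m$ extends linearly to $P(I)$. Put $x_v(\mu)=\sum_a a\,\mu_{\{v\}}(a)$ and $\|\mu\|=\sum_vx_v(\mu)$.

**Theorem 13.** *Let $\Gamma$ be homogeneous. If all its cells are good, then an instance $I$ has a positive solution if and only if $m(\mu)>0$ for some $\mu\in P(I)$. When there is one, a positive solution maximising $m(f)/\|f\|$ can be found in polynomial time. If some cell is bad, then it is **NP**-hard to decide whether a positive solution exists.*

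For the language $\{xy,-x\}$ on $\{0,1\}$, the first part corresponds to Charikar's exact linear program for the densest subgraph problem [5].

**Theorem 14.** *Let $\Theta$ be a finite set of relations over $D\ni0$, each containing the zero tuple. If all cells of $\Theta\cup\{x,-x\}$ are good, then the cone generated by the solutions of any instance $I$ over $\Theta$ equals $\{x(\mu)\mid\mu\in P(I)\}$. Otherwise, for infinitely many $n$, there is an instance with $n$ variables such that every polyhedron projecting onto this cone has $2^{\Omega(n^{1/4})}$ facets.*

The proofs occupy Sections 4.1–4.3.

### 4.1 Tractability result

Let $\mu^1,\dots,\mu^k\in P(I)$ have mass 1 and let $g$ be a polymorphism. Define $g(\mu^1,\dots,\mu^k)\in P(I)$ by applying $g$, on each $S$, to independent samples from $\mu^1_S,\dots,\mu^k_S$. Taking expectations in (1) shows that (2) holds for these objects too.

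**Lemma 15.** *Let $\Gamma$ be standard, and suppose that $m\le0$ on $P(I)$. Let $F$ be the set of $\mu\in P(I)$ of mass 1 with $m(\mu)=0$. Then $F$ is closed under $\mathcal C$.*

*If some member of $F$ is supported on a cell $B$, then one such member $\mu$ has largest support. The sets $R_S=\operatorname{supp}\mu_S$ form a $\mathcal C_B$-invariant $\ell$-system that can be computed in polynomial time. Every solution of this system is a tight solution of $I$.*

*Proof.* Closure follows from (2). A largest support exists by convexity, and it is found by maximising each coordinate separately. For $g\in\mathcal C_B$, the support of $g(\mu,\dots,\mu)$ is contained in that of $\mu$, which gives invariance.

If $f$ solves the system, then it is a solution of $I$, and $\mu-\varepsilon\delta_f\in P(I)$ for small $\varepsilon>0$. In the equation $0=m(\mu-\varepsilon\delta_f)+\varepsilon m(f)$, both summands are non-positive. Hence $m(f)=0$. □

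The following lemma is the central step.

**Lemma 16.** *Let $B$ be a good cell of a homogeneous language. Let $\mu\in P(I)$ have mass 1, be supported on $B$, and satisfy $\|\mu\|>0$. If the sets $R_S=\operatorname{supp}\mu_S$ are $\mathcal C_B$-invariant, then the system $(R_S)$ has a non-zero solution.*

*Proof.* Let $\Lambda$ be the set of relations on $B$ of arity at most $\ell$ that are invariant under the idempotent members of $\mathcal C_B$. It has width $\ell$ by Lemma 11 and Theorem 3(a). For a relation $R$, let $R^+$ be the set of its tuples without zero entries, viewed as a relation on $B\setminus\{0\}$. We use the same notation for sets of relations.

*Observation.* Suppose that a CSP instance with constraints $R^+$, where $R\in\Lambda$, has an $(\ell+1)$-system. Relax it by replacing each $R^+$ by $R$. Then, for each variable $v$, the relaxed instance has a solution that is non-zero at $v$.

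To see this, fix a value $a$ taken by $v$ in the system. The assignments to $S$ that extend to $S\cup\{v\}$ with $v=a$ form an $\ell$-system for the relaxed instance with the added constraint $v=a$. This is an instance over $\Lambda$, so it is satisfiable.

*Case 1: $B$ has a join.* Combine the solutions given by the observation using $*$. By (4), the result has no zero entries. Thus $\Lambda^+$ has width $\ell+1$, and by Theorem 3(b) it has width $\ell$.

Let $U=\{v\mid R_{\{v\}}\ne\{0\}\}$. Iterate the map $\nu\mapsto\nu*\nu$, starting from $\mu$. The supports stay inside the sets $R_S$, and by (4) each step squares the probability that a given variable is $0$. In a limit point of this sequence, no variable of $U$ takes the value $0$. Its supports form an $\ell$-system for the instance on $U$ with the constraints $R_S^+$, $S\subseteq U$. This instance therefore has a solution, which we extend by $0$ outside $U$.

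*Case 2: $B$ has a difference.* Replace $(R_S)$ by a minimal $\mathcal C_B$-invariant subsystem in which some variable has a non-zero value, and define $U$ as before. Every $R_S$ contains the zero tuple.

Fix $w\in U$. Write $(a,c)\in R_{vw}$ if some member of $R_{\{v,w\}}$ has the value $a$ at $v$ and $c$ at $w$. Put
$$A_v=\{a\mid(a,0)\in R_{vw}\},\qquad R'_S=\{t\in R_S\mid t_v\in A_v\text{ for all }v\in S\}.$$
These sets are non-empty and invariant, and $A_w=\{0\}$. Since $0\ominus x=0$, we have $a\ominus a'\in A_v$ for all $a\in A_v$ and $a'\in R_{\{v\}}$.

We claim that $(R'_S)$ is an $\ell$-system. It suffices to extend a member of $R'_{S\setminus\{v\}}$ to a member of $R'_S$. First extend it to some $t\in R_S$, and choose $c$ with $(t_v,c)\in R_{vw}$. Starting from $y=t$, we process the variables $u\in S\setminus\{v\}$ one at a time while maintaining
$$y\in R_S,\qquad y_{u'}\in A_{u'}\text{ for all }u'\in S\setminus\{v\},\qquad (y_v,c)\in R_{vw}.$$

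As $y_u\in A_u$, some member of $R_{\{u,v,w\}}$ has the value $y_u$ at $u$ and $0$ at $w$. Restrict it to $\{u,v\}$ and extend the restriction to $r\in R_S$. Then $r_u=y_u$ and $(r_v,0)\in R_{vw}$. Replace $y$ by $y\ominus r$. This maintains the three conditions, makes $y_u$ zero, and keeps earlier zeros.

In the end, $y$ vanishes outside $v$. Hence $t\ominus y$ agrees with $t$ outside $v$. Moreover $(t_v\ominus y_v,\,c\ominus c)\in R_{vw}$ and $c\ominus c=0$. So $t\ominus y\in R'_S$, which proves the claim.

The new system is smaller at $w$, so minimality gives $A_v=\{0\}$ for all $v$. As $w\in U$ was arbitrary, each member of $R_S$ with $S\subseteq U$ is zero everywhere or nowhere. Consequently $(R_S^+)_{S\subseteq U}$ is an $\ell$-system.

Let $\Lambda_0$ consist of the relations in $\Lambda$ whose tuples are zero everywhere or nowhere. In a connected instance over $\Lambda_0$, a solution that is non-zero at one variable is non-zero at all of them. Applying the observation to each connected component shows that $\Lambda_0^+$ has width $\ell+1$, and hence width $\ell$. So $(R_S^+)_{S\subseteq U}$ has a solution, which we extend by $0$ outside $U$. □

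### 4.2 Hardness result

**Lemma 17.** *If a standard language has a bad cell, then it is **NP**-hard to decide whether a positive solution exists.*

*Proof.* We reduce from positive 1-IN-3-SAT [13]. Take one root $\mathbf z$ and the measure $|\mathbf z|$. For each clause $\{x,x',x''\}$, impose $(\mathbf z,x,x',x'')\in\widehat T$. A satisfying assignment gives a solution of measure 1 when true and false are read as $a_1$ and $a_0$. Conversely, Lemma 9 and (3) turn a positive solution into a satisfying assignment. □

### 4.3 Proofs of Theorems 13 and 14

*Proof of Theorem 13.* The hardness part is Lemma 17, so assume that all cells are good. Let $\rho$ be the maximum of $m(\mu)$ over $\mu\in P(I)$ with $\|\mu\|\le1$. It is finite, since $P(I)$ is finitely generated and $\|\mu\|=0$ implies $m(\mu)=0$. If $\rho=0$, then $m\le0$ on $P(I)$ and there is no positive solution.

Suppose that $\rho>0$, and add the price $\rho$ to every variable. The new measure $m'=m-\rho\|\cdot\|$ is non-positive on $P(I)$. Its set $F$ from Lemma 15 contains some $\mu$ with $m(\mu)>0$. By Lemma 8, there is $u\in\mathcal C$ mapping into a cell $B$ such that $m(u(\mu))>0$. Then $u(\mu)\in F$ and $\|u(\mu)\|>0$. Lemmas 15 and 16 give a non-zero solution $f$ with $m'(f)=0$. Thus $m(f)=\rho\|f\|>0$, and $f$ maximises the ratio.

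To find $f$, compute the system of Lemma 15 for each cell that supports a member of $F$. Try all ways of fixing one variable to a non-zero value, and solve the resulting instances by Theorem 3(a). □

*Proof of Theorem 14.* Here every rational linear function is an admissible measure. If all cells are good, Theorem 13 shows that every rational inequality $w\cdot x\le0$ valid for the solutions holds for all $x(\mu)$. Farkas' lemma gives one inclusion, and the members $\delta_f$ give the other.

Let $B$ be bad, and let $G$ be a graph without isolated vertices. Take a root $\mathbf z$, a variable $x_v$ for each vertex, and a gadget for $(\mathbf z,x_u,x_v,y_{uv})\in\widehat T$ for each edge. The measure of each gadget is linear and non-positive. Hence the solutions that are tight on all gadgets generate a face of the solution cone.

Let $f$ be such a solution. Since both $x$ and $-x$ are in the language, Lemma 8 gives $f=\sum_u\lambda(u)\,(u\circ f)$. Each $u\circ f$ is again tight on all gadgets and has values in a cell. If its root has factor $0$, then its $(\mathbf z,x)$-part vanishes by Lemma 11. Otherwise, as in Lemma 9, it is a positive multiple of a tight solution over $B$ with $\mathbf z=\mathbf b$. By (3), the $x$-part of that solution is $a_1$ on an independent set and $a_0$ elsewhere. Every independent set arises in this way.

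Intersecting the face with $\mathbf z=\mathbf b$ and projecting onto $x$ therefore gives an affine copy of the stable set polytope of $G$. Fiorini et al. [7] proved that there are $k$-vertex graphs for which every extension of this polytope has $2^{\Omega(\sqrt k)}$ facets. Removing isolated vertices does not affect this bound. Our instance has $O(k^2)$ variables, and the theorem follows. □

## 5 Approximability of MAX NET and MAX AW SOL

**Theorem 18.** *Let $\Gamma$ be a language in which some function takes a positive value. The first applicable case below describes* MAX NET(Γ).

1. *If all cells of $\Gamma^\pm$ are good, then it is in **PO**.*
2. *If $\Gamma$ is 0-valid and all cells of $\Gamma^0$ are good and have joins, then it is **APX**-complete.*
3. *If $\Gamma$ is 0-valid and all cells of $\Gamma^0$ are good, then it is **poly-APX**-complete and approximable within $O(|V|)$.*
4. *Otherwise, it is **NP**-hard to decide whether a positive solution exists.*

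*The case can be computed from $\Gamma$. Taking $\Gamma=\Theta\cup\{x,-x\}$ classifies* MAX AW SOL(Θ) *for every finite set $\Theta$ of relations over $D$.*

The tractability in case 1 is due to Thapper and Živný [15]. We include its short proof in our notation.

### 5.1 Approximation result

**Lemma 19.** *Let $\Gamma$ be homogeneous, with $k$ cells, all of them good. Then* MAX NET(Γ) *is approximable within $d|V|$. If all cells have joins, it is approximable within $dk$.*

*Proof.* We may assume that $\mathrm{OPT}>0$. The solution $f$ from Theorem 13 has $\|f\|\ge1$, so
$$\mathrm{OPT}\le d|V|\cdot m(f)/\|f\|\le d|V|\,m(f).$$

Now suppose that all cells have joins. Choose prices $y_v\ge0$ of minimum sum such that
$$m(\mu)\le\sum_v y_v\,x_v(\mu)\quad\text{for all }\mu\in P(I).$$
By Farkas' lemma this is a linear program of polynomial size, and the uniform price $\rho$ from Section 4.3 is feasible. The instance $I_y$ with these prices added is non-positive. In particular, $\mathrm{OPT}\le d\sum_vy_v$.

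Compute a common denominator $L$ of the measures in $I_y$. For a variable $v$ with $y_v>0$, consider the instance in which this one price is lowered by $\min\{y_v,1/(dL)\}$. By the minimality of $y$ and Theorem 13, we can find a positive solution $f_v$ of this instance. By Lemma 8 we may take $f_v$ to have values in a cell. Its measure in $I_y$ is greater than $-1/L$, so it is tight in $I_y$. It follows that $f_v(v)\ne0$.

For each cell $B$ that occurs, combine the solutions $f_v$ with values in $B$ using $*$. The result $f_B$ is tight in $I_y$, that is, $m(f_B)=\sum_vy_vf_B(v)$. By (4), every $v$ with $y_v>0$ has $f_B(v)\ge1$ for some $B$. Hence
$$\sum_Bm(f_B)\ge\sum_vy_v\ge\mathrm{OPT}/d,$$
and we return the best $f_B$. □

### 5.2 Hardness results

**Lemma 20.** *If a homogeneous language $\Gamma$ has a good cell $B$ without a join, then* MAX NET(Γ) *is **poly-APX**-hard.*

*Proof.* Given a graph, take a root $\mathbf z_v$ for each vertex and the measure $\sum_v|\mathbf z_v|$. For each edge $uv$, impose
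$$(\mathbf z_u,\mathbf z_v)\in\langle\{(\mathbf b,\mathbf 0),(\mathbf 0,\mathbf b)\}\rangle.$$
An independent set $S$ gives a solution of measure $|S|$.

Suppose that two adjacent roots have the same factor $t>0$ in some solution. Then $g(\mathbf b,\mathbf 0)=g(\mathbf 0,\mathbf b)=t\mathbf b$ for some $g\in\mathcal C$. Lemma 9, applied to a single root with measure $|\mathbf z|$, gives $q\in\mathcal C$ with $q(t\mathbf b)=\mathbf b$. Then $e\circ q\circ g$ restricts to a merge on $B$, and Lemma 12 yields a join. This is a contradiction.

Thus the vertices with any one positive factor form an independent set. Let $\tau$ be the sum of the finitely many possible factors. From a solution of measure $m$ we obtain an independent set of size at least $m/\tau$. This is an $A$-reduction from INDEPENDENT SET. □

**Lemma 21.** *If some function of $\Gamma$ takes a positive value and $\Gamma^\pm$ has a bad cell $B$, then* MAX NET(Γ) *is **APX**-hard.*

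*Proof.* We work with the clone $\mathcal C$ of $\Gamma^\pm$. All members of $\mathcal C_B$ are idempotent, so $\langle T\rangle\cap B^3=T$. Take a gadget for $\langle T\rangle$ and delete its constant terms. This leaves an instance $H$ over $\Gamma$, with some optimum $h$, whose optimal solutions project onto $\langle T\rangle$. For some fixed $\delta>0$, all its other solutions have measure at most $h-\delta$. Put $M=5d/\delta$ and $c=3(a_1-a_0)$.

Let $G$ be a cubic graph with edge set $E$ and independence number $\alpha$. For each edge $uv$, place a copy of $H$ on $(x_u,x_v,y_{uv})$, multiply its weights by $M$, and add the term $-y_{uv}$. On fresh variables, add one term with optimum $(a_1+M|h|)|E|$. Put $\beta=M(h+|h|)|E|\ge0$.

An independent set $S$ gives a solution of measure $\beta+c|S|$. Indeed, put $x_v=a_1$ on $S$ and $x_v=a_0$ elsewhere. Then $y_{uv}=a_0$ on the $3|S|$ edges that meet $S$, and $y_{uv}=a_1$ on the others.

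Conversely, take any solution $f$. The weights in Lemma 8 sum to 1, because $\Gamma^\pm$ contains both constants. Every cell is contained in $B$, because $e$ scales it by 1. So we can make $f$ take values in $B$ without lowering its measure.

Suppose that the copy of $H$ is non-optimal on $k$ edges. Let $S$ consist of the vertices with value $a_1$ that lie on none of these edges. Then $S$ is independent. At most $5k$ edges are non-optimal or adjacent to a non-optimal edge, and on these $a_1-y_{uv}\le d$. On any other edge, $a_1-y_{uv}$ equals $a_1-a_0$ if the edge meets $S$, and $0$ otherwise. Hence
$$m(f)\le\beta+c|S|+5dk-M\delta k=\beta+c|S|.$$
Therefore $\mathrm{OPT}=\beta+c\alpha$ and $\alpha-|S|\le(\mathrm{OPT}-\max\{0,m(f)\})/c$. Since $\alpha\ge|E|/6$, we also have $\mathrm{OPT}=O(\alpha)$. This is an $L$-reduction. □

### 5.3 Proof of Theorem 18

*Case 1.* Maximise $m$ over the members of $P(I)$ of mass 1. If there are none, then $I$ has no solution. Otherwise subtract the maximum as a constant term of $\Gamma^\pm$. Lemmas 8 and 15 give an invariant $\ell$-system on a cell, all of whose solutions are optimal. By Lemma 11 and Theorem 3(a), such a solution exists and can be found in polynomial time.

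*Cases 2 and 3.* Instances over $\Gamma^0$ are instances over $\Gamma$ in which some weights are $0$. Hardness therefore follows from Lemma 21 in case 2 and from Lemma 20 in case 3.

For membership, let $W$ be the total weight of the terms of $I$ whose functions are positive at the zero tuple. Setting these weights to $0$ gives an instance $I^0$ over $\Gamma^0$ with measure $m^0$. There is a constant $\gamma$ such that $|m-m^0|\le\gamma W$ on all solutions and $m(\mathbf 0)\ge W/\gamma$. Let $f$ be $r$-approximate for $I^0$, taking $f=\mathbf 0$ if $I^0$ is non-positive. Then
$$\mathrm{OPT}(I)\le r\,m^0(f)+\gamma W\le r\,m(f)+2r\gamma W\le r(1+2\gamma^2)\max\{m(f),m(\mathbf 0)\}.$$
So the ratios of Lemma 19 carry over to $\Gamma$ up to a constant factor.

*Case 4.* If $\Gamma$ is 0-valid, then $\Gamma^0$ has a bad cell and Lemma 17 applies. Otherwise we apply Lemma 17 to $\Gamma^\pm$, which has a bad cell since case 1 fails. It remains to eliminate the constant terms.

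By assumption, some instance over $\Gamma$ has a positive optimum. There is also one with a finite negative optimum. If $0\notin D$, take a single price term. If $0\in D$, take $\varphi(x_1,\dots,x_r)-M\sum_ix_i$, where $\varphi(0,\dots,0)$ is negative or $-\infty$ and $M$ is large. Replacing each constant term by a suitably scaled copy of one of these instances, on fresh variables, preserves the optimum.

Finally, all conditions in the theorem concern operations of arity at most 3. Membership of such an operation in $\mathcal C$ is decided by the linear inequalities (1). □

## 6 Conclusions and Open Questions

The approximability class of MAX AW SOL is now determined for every finite constraint language over a finite set of natural numbers. The same conditions apply when local non-linear profit terms are added. Unless **P** = **NP**, none of these problems has an approximation scheme without being in **PO**. The proofs use the bounded width theorems, but not the CSP dichotomy theorem.

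Two questions remain. The first is to determine the best ratio for each **APX**-complete language, since we have made no attempt to optimise the bound in Lemma 19. The second concerns domains that contain negative integers, and objectives that give several domain elements the same value. Non-negativity is used in Lemma 8 and injectivity in Lemma 11, so both extensions need further ideas.
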